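\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\real}{\mathbb{R}}
\newcommand{\vecx}{\mathbf{x}}
\newcommand{\vecu}{\mathbf{u}}
\newcommand{\vecX}{\mathbf{X}}

\title{A Single-Threshold Proof of Consistency\\ for Wilcoxon Random Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wilcoxon random forest (WRF) estimates a conditional distribution by averaging empirical distributions over leaves that are chosen using the outcomes. Shi, Shepherd and Li proved that it is consistent in Kolmogorov distance for continuous, ordinal and mixed outcomes. Most of their proof goes into a concentration bound that holds over all possible leaves and all outcome thresholds at once. We prove the same theorem without that bound. For a random distribution function, the events of exceeding a given level are nested in the threshold, so taking their union costs nothing in probability. It therefore suffices to study the forest at one fixed threshold, where the outcome is binary and Hoeffding's inequality applies directly. The complete argument takes about a page. It uses no order statistics, quantiles, left limits or conditioning on outcomes.
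\end{abstract}

\section{Introduction}

Random forests predict by averaging over neighborhoods that are learned from the data \citep{breiman2001}. Averaging the indicators $I(Y_i\le y)$ gives an estimate of the conditional cumulative distribution function (CDF), as in the quantile regression forest of \citet{meinshausen2006}. Such estimates are awkward to analyze because the same outcomes both select the leaves and are averaged within them.

This note is motivated by the Wilcoxon random forest (WRF) of \citet{shi2026}, which splits on outcome ranks. It is intended for outcomes such as viral load, where much of the probability may sit at a detection limit. The main theorem of that paper accordingly allows arbitrary atoms. It states that, at a fixed prediction point, the estimated CDF converges uniformly in probability, provided that the leaf sizes grow faster than $\log n$, the conditional distribution varies continuously with the covariates, and the forest weights localize.

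Several earlier results are close to this one. Localization conditions on averaging weights go back to \citet{stone1977}. \citet{wager2015} handle outcome-dependent splits by controlling all possible leaves simultaneously. \citet[Theorems 2 and 4]{bettinger2025} bound the pointwise error for conditional means through the number of subsets that the cells can cut from the sample; see also \citet{bettinger2026}. For conditional CDFs, \citet{elie2020} prove almost sure uniform consistency of forests, but they require a continuous, strictly increasing CDF and leaf sizes of larger order than $\sqrt n$.

Here we give a shorter proof of the theorem of \citet{shi2026} under the same assumptions. We bound the error of the forest at one nonrandom threshold, and then obtain uniformity from the monotonicity of the forest estimate. Beyond basic properties of probability, the only result we quote is the inequality of \citet[Theorem 1]{hoeffding1963}: for independent $Z_1,\ldots,Z_m$ with values in $[0,1]$ and $\epsilon>0$,
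\begin{equation}\label{eq:hoeffding}
P\left(\left|\frac1m\sum_{i=1}^m (Z_i-EZ_i)\right|>\epsilon\right)\le 2e^{-2m\epsilon^2}.
\end{equation}

Section~\ref{sec:reduction} reviews ways of obtaining uniformity in the threshold and states the reduction we use. Section~\ref{sec:wrf} defines the forest estimator and compares the two proofs, and Section~\ref{sec:discussion} discusses their scope. The assumptions, the formal theorem and all proofs are in Supplementary Section~\ref{sec:supp}.

\section{Reduction to a Single Threshold}\label{sec:reduction}

\subsection{Review of Uniformity Arguments: Order Statistics and Quantile Grids}

\citet[Lemma 1]{shi2026} take the supremum over thresholds inside each possible leaf. They locate it at an observed outcome or at the left limit of one. Since that threshold is random, they condition on the corresponding outcome, separate its contribution from the sum, and bound the remaining terms. They then repeat the calculation for left limits.

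This calculation could be replaced by a Dvoretzky--Kiefer--Wolfowitz inequality for non-identically distributed observations, of the kind used for isotonic estimators by \citet{mosching2020}. Doing so would move the work into a deeper theorem. Another option is the classical proof of the Glivenko--Cantelli theorem \citep[Theorem 19.1]{vaart1998}. It constructs a grid of quantiles and, when there are atoms, needs convergence both at the grid points and at their left limits.

\subsection{Nested Exceedance Events}

We keep two ideas from the Glivenko--Cantelli proof, monotonicity and finitely many probability levels, but never convert the levels into thresholds. For a random CDF $\hat G$ and a level $t$, the events $\{\hat G(y)>t\}$ are nested as $y$ varies. If each event in some collection of them has probability at most $\delta$, then so does their union. This gives the following elementary variant of the classical argument.

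\begin{proposition}[Moving the supremum outside the probability]\label{prop:nested}
Let $\hat G$ be a random CDF and $G$ a nonrandom CDF on $\real$. For every $\epsilon>0$,
\begin{equation}\label{eq:nested}
P\left(\sup_{y\in\real}|\hat G(y)-G(y)|>2\epsilon\right)
\le \frac{2}{\epsilon}\,\sup_{y\in\real}P\left(|\hat G(y)-G(y)|>\epsilon\right).
\end{equation}
\end{proposition}

Supplementary Section~\ref{sec:proofprop} contains the proof. The proposition assumes nothing about how $\hat G$ was produced, so it can be applied directly to a whole forest.

\section{Wilcoxon Random Forest}\label{sec:wrf}

\subsection{The Distribution Estimator}

Let $(\vecX_1,Y_1),\ldots,(\vecX_n,Y_n)$ be independent copies of $(\vecX,Y)$, which takes values in $\mathcal X\times\real$ with $\mathcal X=[0,1]^p$ and $p$ fixed. Let $F(\cdot\mid\vecu)$ be the conditional CDF of $Y$ given $\vecX=\vecu$. The WRF consists of $B$ trees, each grown on a subsample by axis-aligned splits that maximize a squared standardized Wilcoxon statistic. All we need from this construction is that each leaf is a rectangle, that is, a product of $p$ intervals.

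Write $J_b(\vecx)$ for the set of indices $i\le n$ such that $\vecX_i$ shares a leaf with $\vecx$ in tree $b$. The weights and the estimator are
\begin{equation}\label{eq:forest}
w_i(\vecx)=\frac1B\sum_{b=1}^B\frac{I[i\in J_b(\vecx)]}{|J_b(\vecx)|},
\qquad
\hat F(y\mid\vecx)=\sum_{i=1}^n w_i(\vecx)\,I(Y_i\le y).
\end{equation}
Every leaf contains an observation, so the weights form a probability vector and $\hat F(\cdot\mid\vecx)$ is a random CDF.

\subsection{Consistency and Comparison of Proofs}

The theorem of \citet{shi2026}, restated with its assumptions as Theorem~\ref{thm:main} in Supplementary Section~\ref{sec:proofthm}, asserts that
\[
\sup_{y\in\real}|\hat F(y\mid\vecx)-F(y\mid\vecx)|\xrightarrow{p}0 .
\]
By Proposition~\ref{prop:nested}, we may fix $y$ at the outset, as long as our probability bound does not depend on it. The problem then concerns the mean of a binary outcome. For this we use the rectangle count and the split into noise and bias that appear in \citet{shi2026} and in the work on conditional means cited above.

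The saving is their Lemma 1, which makes up the bulk of the original proof. We never need a Kolmogorov bound for an individual leaf. Because the threshold is nonrandom, the summands are independent given the covariates, and \eqref{eq:hoeffding} is applied once, as stated. The conditioning on an outcome, the correction for its own term, the resulting manipulation of exponents and the second calculation for left limits all disappear. In their place stand the few lines that prove Proposition~\ref{prop:nested}.

\section{Discussion}\label{sec:discussion}

We have derived consistency of the WRF from a bound for binary outcomes and the monotonicity of a CDF. Ties and atoms need no separate treatment. Like the original proof, ours does not use the Wilcoxon criterion or the upper bound on leaf sizes. It also places no restriction on how $B$ depends on $n$.

Localization of the weights remains an assumption, exactly as in \citet{shi2026}. Finding conditions under which Wilcoxon splitting guarantees it is a separate problem that we do not address.

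\clearpage
\begin{center}
\textbf{\Large Supplementary Materials}
\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Technical Details and Proofs}\label{sec:supp}

\subsection{Proof of Proposition~\ref{prop:nested}}\label{sec:proofprop}

\begin{proof}
Let $\delta=\sup_y P(|\hat G(y)-G(y)|>\epsilon)$. For a level $t$, put
\[
A_t=\bigcup_{y:\;G(y)+\epsilon\le t}\{\hat G(y)>t\}.
\]
Each event in this union has probability at most $\delta$, and the events are monotone in the real index $y$. Thus $A_t$ is empty or is the union of an increasing sequence of them, and $P(A_t)\le\delta$.

Suppose that $\hat G(y)>G(y)+2\epsilon$ for some $y$. The interval $[G(y)+\epsilon,\hat G(y))\subseteq(0,1)$ is longer than $\epsilon$, so it contains an integer multiple $t$ of $\epsilon$, and $A_t$ occurs. There are fewer than $1/\epsilon$ such multiples in $(0,1)$, whence
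\[
P\left(\hat G(y)>G(y)+2\epsilon\text{ for some }y\right)\le\delta/\epsilon .
\]
We used only that $\hat G$ is monotone and that both functions take values in $[0,1]$. The same bound therefore holds for $1-\hat G$ and $1-G$. Adding the two bounds gives \eqref{eq:nested}.
\end{proof}

\subsection{Consistency of the Forest CDF}\label{sec:proofthm}

Fix a prediction point $\vecx\in\mathcal X$. The following are the three conditions of \citet{shi2026} at that point.

\begin{assumption}[Leaf sizes]\label{ass:leaf}
The leaves are rectangles. Let $N_{\min,n}$ and $N_{\max,n}$ be the smallest and largest numbers of training observations in a leaf of the forest. For some nonrandom $\alpha_n$ with $\alpha_n/\log n\to\infty$, we have $P(N_{\min,n}\ge\alpha_n)\to1$. In addition, $N_{\max,n}/n\xrightarrow{p}0$.
\end{assumption}

\begin{assumption}[Continuity in the covariates]\label{ass:cont}
As $r\downarrow0$,
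\[
\omega(\vecx,r):=\sup_{\vecu\in\mathrm{supp}(P_{\vecX}),\ \|\vecu-\vecx\|_1\le r}\ \sup_{y\in\real}|F(y\mid\vecu)-F(y\mid\vecx)|\to0 .
\]
\end{assumption}

\begin{assumption}[Localization]\label{ass:local}
For every $r>0$,
\[
R_n(r,\vecx):=\sum_{i=1}^n w_i(\vecx)\,I(\|\vecX_i-\vecx\|_1>r)\xrightarrow{p}0 .
\]
\end{assumption}

\citet{shi2026} impose Assumption~\ref{ass:local} at every point of the support of $\vecX$ and invoke it at the prediction point. That point is thus understood to lie in the support, outside of which the law of the data does not determine $F(\cdot\mid\vecx)$.

\begin{theorem}[Consistency of the WRF; \citealp{shi2026}]\label{thm:main}
Under Assumptions~\ref{ass:leaf}--\ref{ass:local},
\[
\sup_{y\in\real}|\hat F(y\mid\vecx)-F(y\mid\vecx)|\xrightarrow{p}0 .
\]
\end{theorem}

\begin{proof}
Fix $\epsilon>0$, and use Assumption~\ref{ass:cont} to choose $r>0$ with $\omega(\vecx,r)\le\epsilon$.

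Let $\mathcal J$ be the family of nonempty sets $\{i:\vecX_i\in A\}$, with $A$ a rectangle, that have at least $\alpha_n$ elements. This family depends only on the covariates. Shrinking $A$ to the smallest closed rectangle containing its sample points leaves the set unchanged. Each of the $2p$ endpoints then has at most $n$ possible values, so $|\mathcal J|\le n^{2p}$.

Fix $y\in\real$ and let $\xi_i=I(Y_i\le y)-F(y\mid\vecX_i)$. Given the covariates, the $\xi_i$ are independent centered Bernoulli variables. Applying \eqref{eq:hoeffding} and a union bound conditionally, and then taking expectations, gives
\begin{equation}\label{eq:union}
P\left(\left|\frac1{|J|}\sum_{i\in J}\xi_i\right|>\epsilon\text{ for some }J\in\mathcal J\right)\le 2n^{2p}e^{-2\alpha_n\epsilon^2}.
\end{equation}

Suppose that the event in \eqref{eq:union} does not occur, that $N_{\min,n}\ge\alpha_n$, and that $R_n(r,\vecx)\le\epsilon$. Then every $J_b(\vecx)$ belongs to $\mathcal J$. By \eqref{eq:forest}, $\sum_i w_i(\vecx)\xi_i$ is the mean of $B$ leaf averages, each at most $\epsilon$ in absolute value. Separating the $\vecX_i$ within distance $r$ of $\vecx$ from the rest, we obtain almost surely
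\begin{align*}
|\hat F(y\mid\vecx)-F(y\mid\vecx)|
&\le\left|\sum_{i=1}^n w_i(\vecx)\xi_i\right|+\sum_{i=1}^n w_i(\vecx)\,|F(y\mid\vecX_i)-F(y\mid\vecx)|\\
&\le\epsilon+\omega(\vecx,r)+R_n(r,\vecx)\le3\epsilon .
\end{align*}
Hence the error at $y$ exceeds $3\epsilon$ with probability at most
\[
\delta_n:=2n^{2p}e^{-2\alpha_n\epsilon^2}+P(N_{\min,n}<\alpha_n)+P(R_n(r,\vecx)>\epsilon).
\]
This bound does not depend on $y$, and it tends to zero by Assumptions~\ref{ass:leaf} and~\ref{ass:local}. Proposition~\ref{prop:nested}, with $3\epsilon$ in place of $\epsilon$, now yields
\[
P\left(\sup_{y\in\real}|\hat F(y\mid\vecx)-F(y\mid\vecx)|>6\epsilon\right)\le\frac{2\delta_n}{3\epsilon}\to0 .\qedhere
\]
\end{proof}

No continuity in $y$ was assumed, so the theorem covers continuous, ordinal and mixed outcomes. The probabilities that two distributions assign to a point differ by at most twice their Kolmogorov distance. As in \citet{shi2026}, it follows that the WRF also consistently estimates the conditional probability of an ordinal category and the mass at a detection limit.

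\end{document}
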